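\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}

\begin{document}
\title{A Sharp Coupling Threshold for Synchronization of Undirected Lipschitz Networks via Event-Triggered Pinning Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how weak the coupling in a network of identical nonlinear nodes may be if impulses on a fixed set of nodes are to synchronize it. Known criteria require $c\lambda_0>\gamma$, where $c$ is the coupling strength, $\gamma$ is a one-sided growth bound of the node dynamics, and $\lambda_0$ is the smallest eigenvalue of the grounded Laplacian. For globally Lipschitz nodes we replace $\lambda_0$ by a number $\lambda_*\geq\lambda_0$. In an undirected network, $\lambda_*$ is the smallest Laplacian eigenvalue that is uncontrollable from the pinned nodes, and no controller can improve the resulting condition over the whole class of node dynamics. Our controller reads the errors of all nodes and answers each event with a finite burst of impulses. It gives global exponential synchronization with a uniform positive time between impulses, almost surely if only bounds on the dynamics are known and deterministically if the dynamics are known. In particular, on a connected undirected graph with generic weights, any one node suffices at every $c>0$. For undirected networks without the Lipschitz assumption, we give node-wise triggers that use only neighboring errors and weaken the known condition whenever $\lambda_*>\lambda_0$.
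\end{abstract}

\section{Introduction}\label{Sec1}

A complex dynamical network (CDN) is a family of dynamical systems that interact along the edges of a graph. A basic control task is to make all of its nodes follow one trajectory of the uncoupled dynamics. In pinning control, only a few nodes receive inputs, and the others are influenced through the coupling \cite{CLL,YCL}.

Impulsive control acts by instantaneous state jumps, and an event-triggered controller applies them only when a monitored error becomes too large \cite{LPC}. Several pinning impulsive schemes choose the controlled nodes anew at each impulse, according to the sizes of the errors \cite{Lu,SL,LXS}. Every node must then be accessible to an actuator. The present paper concerns a fixed pinned set.

For this setting, Zhang \cite[Theorem~1]{Z} proved that node-wise event-triggered impulses synchronize an undirected network, without Zeno behavior, if
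\begin{equation}\label{old}
\gamma<c\lambda_0 .
\end{equation}
Here $c$ is the coupling strength, $\gamma$ is a one-sided Lipschitz constant of the node dynamics, and $\lambda_0$ is the smallest eigenvalue of the Laplacian with the pinned rows and columns removed. For globally Lipschitz nodes and an equilibrium target, Astri, Saleem, and Zhang \cite{ASZ} recently added actuation delays, Lyapunov stability, and a uniform lower bound on the inter-event times, again under~\eqref{old}. The same condition appears for continuous and adaptive pinning feedback \cite{YCL,LXLCZ}. It is restrictive. The number $\lambda_0$ does not exceed the degree of any unpinned node \cite{LXLCZ}, so for small $c$ the condition forces every node to be pinned.

We determine how far~\eqref{old} can be relaxed. We introduce numbers $\lambda_0\leq\lambda_1\leq\lambda_*\leq\infty$, which depend only on the weighted graph and the pinned set, and prove the following.
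\begin{itemize}
\item For globally Lipschitz nodes, as in \cite{ASZ}, the condition $\gamma<c\lambda_*$ suffices for global exponential synchronization with a uniform positive time between impulses (Theorem~\ref{thm1}). The graph may be directed, and the Lipschitz constant does not enter the condition. The controller differs from that of \cite{Z}: it reads all errors and applies a finite burst of impulses at each event. Its gains are random unless the node dynamics are known.
\item For undirected networks, neither this condition nor the supremum of the convergence rates can be improved over the class, whatever inputs act on the pinned nodes.
\item On a connected undirected graph with generic weights, $\lambda_*=\infty$. Any single node then synchronizes a Lipschitz network at any $c>0$ and any exponential rate (Corollary~\ref{cor1}). Earlier results for arbitrary pinned nodes use a large or adaptively increasing coupling strength \cite{CLL,YCL,Z}.
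\item For undirected networks under the one-sided condition alone, as in \cite{Z}, explicit node-wise triggers that also use neighboring errors work if $\gamma<c\lambda_1$ (Theorem~\ref{thm2}). The scheme of \cite{Z} is a special case, and $\lambda_1>\lambda_0$ whenever $\lambda_*>\lambda_0$.
\end{itemize}

For linear networks, the role of Laplacian eigenvectors that vanish at the controlled nodes is well known \cite{RJME}, and so is controllability for suitable weights \cite{ZL}. Linear controllability is also known to survive bounded nonlinear perturbations \cite{Lukes}. The difficulty here is that the nonlinearity can exceed the coupling at every amplitude. We generate new control directions from large, short excursions, following the saturation method of geometric control \cite{JK,AS}. Averaging a nonlinearity by an injected signal is the classical idea of dither \cite{ZS}. The ingredient that we believe to be new is an average over logarithmically spread amplitudes. Because the nodes are identical and the edge weights are nonnegative, it confines the effect of the nonlinearity, up to a small error, to directions that are already under control.

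Section~\ref{Sec2} describes the model and the control algorithm. The criteria are stated and proved in Section~\ref{Sec3} and compared in Section~\ref{Sec4}. Section~\ref{Sec5} closes with open questions.

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product, $I$ for an identity matrix, and $\E$ for expectation. The standard basis of $\R^N$ is $b_1,\dots,b_N$, and $\mathbf 1=\sum_i b_i$. For a subspace $\U\subseteq\R^N$, the span of all $v\otimes y$ with $v\in\U$ and $y\in\R^n$ is $\U\otimes\R^n$, and $\Pi_\U$ is the orthogonal projection onto this span. For a symmetric matrix, $\lambda_{\min}$ is the smallest eigenvalue and ``$<0$'' means negative definite. A minimum or infimum over the empty set is $\infty$.

\section{Problem Formulation}\label{Sec2}

The network is
\begin{equation}\label{network}
\dot x_i=f(t,x_i)+c\sum_{j=1}^N a_{ij}\Gamma x_j+u_i,\qquad i=1,\dots,N,
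\end{equation}
where $x_i\in\R^n$, $c>0$, and $\Gamma$ is symmetric positive definite. The matrix $A=(a_{ij})$ has nonnegative off-diagonal entries and zero row sums, so $-A$ is the Laplacian. The network is \emph{undirected} if $A=A^\top$. Nodes $1,\dots,l$ are pinned, where $l\geq1$, and $u_i=0$ for $i>l$. The function $f$ is continuous and locally Lipschitz in $x$. The target is a solution $z$ of $\dot z=f(t,z)$ on $[t_0,\infty)$, and \emph{synchronization} means that $e_i=x_i-z$ tends to zero for every $i$.

\begin{assumption}\label{A1}
There is $\gamma>0$ such that, for all $t,x,y$,
\[
(x-y)^\top\big(f(t,x)-f(t,y)\big)\leq\gamma\,(x-y)^\top\Gamma(x-y).
\]
\end{assumption}

\begin{assumption}\label{A2}
There is $L>0$ such that $\|f(t,x)-f(t,y)\|\leq L\|x-y\|$ for all $t,x,y$.
\end{assumption}

In \cite{Z,ASZ}, Assumption~\ref{A1} is stated with a matrix $K\Gamma$ in place of $\gamma\Gamma$, and is then used in the above form with $\gamma=\|K\|$. That statement implies ours with $\gamma=\|\Gamma^{-1/2}K\Gamma^{1/2}\|$, which equals $\|K\|$ when $K$ and $\Gamma$ commute.

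Let $e=(e_1^\top,\dots,e_N^\top)^\top$ and $\phi(t,y)=f(t,z(t)+y)-f(t,z(t))$, and let $\Phi(t,e)$ have blocks $\phi(t,e_i)$. Between impulses,
\begin{equation}\label{error}
\dot e=F(t,e):=\Phi(t,e)+c(A\otimes\Gamma)e .
\end{equation}
An impulse changes $e_1,\dots,e_l$ only, and states are left-continuous. Under Assumption~\ref{A1}, the function $V=\|e\|^2$ satisfies
\begin{equation}\label{Vdot}
\dot V\leq 2e^\top Me,\qquad M=(\gamma I+cA)\otimes\Gamma,
\end{equation}
along~\eqref{error}. We have $F(t,0)=0$, and under Assumption~\ref{A2} the map $F(t,\cdot)$ has Lipschitz constant $L_F=L+c\|A\|\|\Gamma\|$.

For $m\geq0$, define
\begin{align*}
\K_m&=\operatorname{span}\{A^jb_i:\ 0\leq j\leq m,\ 1\leq i\leq l\},\\
\lambda_m&=\min\{-v^\top Av:\ v\in\K_m^\perp,\ \|v\|=1\}.
\end{align*}
Then $\K=\K_{N-1}$ is the controllable subspace of the pair $(A,[b_1\cdots b_l])$. We put
\[
\lambda_*=\lambda_{N-1},\qquad \beta_*=2(c\lambda_*-\gamma)\lambda_{\min}(\Gamma).
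\]
Clearly $\lambda_0\leq\lambda_1\leq\lambda_*$. Suppose that the network is undirected. Then $\K^\perp$ is $A$-invariant, so it is spanned by the eigenvectors of $A$ that vanish at all pinned nodes, and $\lambda_*$ is the least Laplacian eigenvalue with such an eigenvector. Also, if $\bar A$ is the submatrix of $A$ indexed by the unpinned nodes, then~\eqref{old} is exactly the condition $\gamma I+c\bar A<0$ of \cite{Z}.

A \emph{burst} of length $T$ is specified by fixed offsets $0=\nu_1<\dots<\nu_p<T$, a random vector $\omega$ of \emph{gains}, and a linear feedback rule. When it is started at time $s$ with a \emph{command} $\xi\in\R^{Nn}$, it draws $\omega$ independently of the past. At time $s+\nu_j$ it applies to the pinned nodes an impulse that is linear in $\xi,e(s+\nu_1),\dots,e(s+\nu_j)$. The coefficient matrices are bounded measurable functions of $\omega$ alone. Under Assumption~\ref{A2} we have $\|F(t,e)\|\leq L_F\|e\|$, so there is $C_0\geq1$, depending only on the burst and $L_F$, such that
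\begin{equation}\label{peak}
\|e(t)\|\leq C_0\big(\|e(s)\|+\|\xi\|\big),\qquad s\leq t\leq s+T,
\end{equation}
for every value of $\omega$.

The control algorithm uses one burst and two constants $\alpha>1$ and $\beta>0$. Put $s_0=t_0$ and, for $k\geq1$,
\begin{equation}\label{trigger}
t_k=\inf\big\{t>s_{k-1}:\ V(t)>\alpha V(s_{k-1})\exp(-\beta(t-s_{k-1}))\big\},\qquad s_k=t_k+T .
\end{equation}
No input is applied on $[s_{k-1},t_k)$. If $t_k<\infty$, the burst is started at $t_k$ with the command $\xi=-\Pi_\K e(t_k)$. Thresholds that restart from the last value of a Lyapunov function were used in \cite{LPC}.

\section{Synchronization Criteria}\label{Sec3}

\begin{theorem}\label{thm1}
Suppose that
\begin{equation}\label{new}
\gamma<c\lambda_*,
\end{equation}
and let $0<\beta<\beta_*$. There are a burst and constants $\alpha>1$, $h>0$, and $C>0$, depending only on $A,l,c,\Gamma,\gamma,L,\beta$, such that algorithm~\eqref{trigger} has the following properties for every $f$ satisfying Assumptions~\ref{A1} and~\ref{A2}, every target, and every initial state.
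\begin{enumerate}
\item[(i)] Any two impulse times are at least $h$ apart.
\item[(ii)] The network synchronizes exponentially with probability one, and
\begin{equation}\label{decay}
\E\sup_{t\geq t_0}\ \exp\big(\beta(t-t_0)/2\big)\|e(t)\|\leq C\|e(t_0)\| .
\end{equation}
\item[(iii)] If $f$ is known to the controller, the gains can be selected at each event instead of drawn, so that (i) holds and~\eqref{decay} holds without the expectation.
\end{enumerate}
Conversely, let the network be undirected with $\lambda_*<\infty$, let $\gamma,c>0$ be arbitrary, and let $f(t,x)=\gamma\Gamma x$. For every $e(t_0)$ outside a hyperplane there is $\delta>0$ such that
\[
\|e(t)\|\geq\delta\exp(-\beta_*(t-t_0)/2),\qquad t\geq t_0,
\]
under all inputs on the pinned nodes. Hence, for undirected networks and any class of node dynamics given by $\gamma$ and $L\geq\gamma\|\Gamma\|$, condition~\eqref{new} is necessary and no rate $\beta>\beta_*$ can be guaranteed.
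\end{theorem}

The proof uses two lemmas. The first says that, after a suitable average over amplitudes, every function of linear growth is almost positively homogeneous.

\begin{lemma}\label{lem1}
Let $H\geq1$ and $a=(1-\exp(-H))/H$, and let $R$ have density $1/(Hu^2)$ on $[a,a\exp(H)]$. Then $R\leq\exp(H)$, $\E R=1$, and $\E R^2\leq\exp(H)$. If $\psi:[0,\infty)\to\R^n$ is continuous and $\|\psi(u)\|\leq Qu$ for all $u$, then
\[
\|\E\psi(\rho R)-\rho\,\E\psi(R)\|\leq\frac{2Q\rho|\ln\rho|}{H}\qquad\text{for all }\rho\geq0,
\]
where the right-hand side is read as zero at $\rho=0$.
\end{lemma}

\begin{proof}
The choice of $a$ makes the density integrate to one, and $\E R=H^{-1}\int_a^{a\exp(H)}u^{-1}\,\mathrm du=1$. Since $a\leq1$, we have $R\leq\exp(H)$ and $\E R^2\leq\exp(H)\E R$. The case $\rho=0$ follows from $\psi(0)=0$. For $\rho>0$, a change of variables gives
\[
\E\psi(\rho R)=\frac\rho H\int_{\rho a}^{\rho a\exp(H)}\frac{\psi(u)}{u^2}\,\mathrm du .
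\]
Therefore
\[
\E\psi(\rho R)-\rho\,\E\psi(R)=\frac\rho H\left(\int_{a\exp(H)}^{\rho a\exp(H)}\frac{\psi(u)}{u^2}\,\mathrm du-\int_a^{\rho a}\frac{\psi(u)}{u^2}\,\mathrm du\right),
\]
and each of the last two integrals has norm at most $Q|\ln\rho|$.
\end{proof}

The second lemma says that short bursts can translate the state of the nonlinear network in every linearly controllable direction.

\begin{lemma}\label{lem2}
For every $\varepsilon>0$ there is a burst of length $T\leq\varepsilon$, depending only on $A,l,c,\Gamma,L,\varepsilon$, such that
\begin{equation}\label{steer}
\E\|e(s+T)-e(s)-\xi\|\leq\varepsilon\big(\|e(s)\|+\|\xi\|\big)
\end{equation}
for every $f$ satisfying Assumption~\ref{A2}, every target, and all $s\geq t_0$, $e(s)\in\R^{Nn}$, and $\xi\in\K\otimes\R^n$.
\end{lemma}

\begin{proof}
Call a subspace $\U\subseteq\R^N$ \emph{steerable} if the lemma holds with $\U$ in place of $\K$. The space $\K_0$ is steerable. Indeed, the single impulse $\xi$ at time $s$, followed by a wait of length $T$, misses $e(s)+\xi$ by at most $(\exp(L_FT)-1)\|e(s)+\xi\|$. We prove the following claim.

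\emph{Claim. If $\U$ is steerable and $r\in\U$ has nonnegative entries, then $\U+\operatorname{span}\{Ar\}$ is steerable.}

The claim implies the lemma. The matrix $P=A+(\max_i|a_{ii}|)I$ is entrywise nonnegative, and $\U+\operatorname{span}\{Ar\}=\U+\operatorname{span}\{Pr\}$ for $r\in\U$. Starting from $\K_0$, we can thus adjoin the nonnegative vectors $P^jb_i$, $i\leq l$, $1\leq j\leq N-1$, one at a time in order of increasing $j$. The resulting space is $\K$.

To prove the claim, we may assume $Ar\notin\U$. As $\Gamma$ is invertible, each command in $(\U+\operatorname{span}\{Ar\})\otimes\R^n$ has a unique decomposition
\[
\xi=\xi_0+c\,(Ar)\otimes(\Gamma\theta),\qquad \xi_0\in\U\otimes\R^n,\quad\theta\in\R^n,
\]
and $\theta$ is linear in $\xi$. Put $w=r\otimes\theta\in\U\otimes\R^n$ and $S=\|e(s)\|+\|\xi\|$. Then $\|\theta\|$ and $\|w\|$ are at most a fixed multiple of $S$, and
\begin{equation}\label{Aw}
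c(A\otimes\Gamma)w=\xi-\xi_0 .
\end{equation}

\emph{Step 1: construction.} We use parameters $H\geq1$, an integer $J\geq1$, and $\tau,\eta\in(0,1]$. The \emph{inner burst} is a burst for $\U$ of length at most $\eta$ that satisfies~\eqref{steer} with $\eta$ in place of $\varepsilon$. Each of its runs uses fresh gains. Draw independent copies $R_1,\dots,R_J$ of the variable in Lemma~\ref{lem1}, and put $w_j=R_jw/\tau$. For $j=1,\dots,J$ in turn:
\begin{itemize}
\item run the inner burst with command $w_j$;
\item pause on an interval $\mathcal I_j$ of length $\tau/J$;
\item run the inner burst with command $-w_j$.
\end{itemize}
If $e'$ is the state then reached, run the inner burst once more with command $\Pi_\U(e(s)+\xi-e')$.

All these commands are linear in $\xi$ and the sampled errors, with bounded coefficients. The procedure is therefore a burst, of length at most $\tau+(2J+1)\eta$. The intervals $\mathcal I_j$ are not random, and their total length is $\tau$.

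\emph{Step 2: the ideal process.} Replace each run of the inner burst by the exact addition of its command, and keep the flow~\eqref{error} on the same intervals $\mathcal I_j$. On $\mathcal I_j$, write the resulting state as $y(t)+w_j$. Then $y$ starts from $e(s)$, satisfies $\dot y=F(t,y+w_j)$ on $\mathcal I_j$, and is unchanged from one pause to the next. Let $y'$ be its final value. After the last command, the ideal state differs from $e(s)+\xi$ by
\[
G=(I-\Pi_\U)\big(y'-e(s)-\xi\big).
\]
Since $\tau\leq1$, Gronwall's inequality gives
\[
\|y(t)\|\leq Y:=\exp(L_F)\Big(\|e(s)\|+\frac{L_F\|w\|}{J}\sum_{j=1}^JR_j\Big).
\]
Put $X_j=\int_{\mathcal I_j}F(t,w_j)\,\mathrm dt$. By the Lipschitz property of $F$,
\begin{equation}\label{est1}
\E\Big\|y'-e(s)-\sum_jX_j\Big\|\leq L_F\tau\,\E Y=L_F\tau\exp(L_F)\big(\|e(s)\|+L_F\|w\|\big).
\end{equation}
Each $X_j$ is a function of $R_j$ alone, with $\|X_j\|\leq L_F\|w\|R_j/J$. By independence,
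\begin{equation}\label{est2}
\E\Big\|\sum_j(X_j-\E X_j)\Big\|\leq\Big(\sum_j\E\|X_j\|^2\Big)^{1/2}\leq L_F\|w\|\sqrt{\exp(H)/J}.
\end{equation}
To estimate the means, fix $t$ and let $\psi_t(u)=\phi(t,u\theta/\tau)$. The $i$th block of $\Phi(t,w_j)$ is $\psi_t(r_iR_j)$. As $r_i\geq0$, Lemma~\ref{lem1} applies with $Q=L\|\theta\|/\tau$ and yields
\[
\big\|\E\Phi(t,w_j)-r\otimes\E\psi_t(R)\big\|\leq\frac{2L\|\theta\|}{\tau H}\sum_ir_i|\ln r_i| .
\]
By~\eqref{Aw} and $\E R_j=1$, we have $\E F(t,w_j)=\E\Phi(t,w_j)+(\xi-\xi_0)/\tau$. The projection $I-\Pi_\U$ annihilates both $\xi_0$ and $r\otimes\E\psi_t(R)$. Integration over the pauses therefore gives
\begin{equation}\label{est3}
\Big\|(I-\Pi_\U)\Big(\sum_j\E X_j-\xi\Big)\Big\|\leq\frac{2L\|\theta\|}{H}\sum_ir_i|\ln r_i| .
\end{equation}
Adding~\eqref{est1}--\eqref{est3}, we obtain
\[
\E\|G\|\leq C_1\Big(\tau+\sqrt{\exp(H)/J}+1/H\Big)S,
\]
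where $C_1$ depends only on $A,c,\Gamma,L,\U,r$. Choose $H$, then $J$, and then $\tau\leq\varepsilon/2$ so that $\E\|G\|\leq\varepsilon S/2$. These choices do not depend on $\eta$.

\emph{Step 3: the actual process.} Since $R_j\leq\exp(H)$, all ideal states and commands are bounded by $C_2S$, with $C_2$ independent of $\eta,f,z,s$. Let $D$ be the expected distance between the actual and ideal states at the start of a pause or of an inner burst. Initially $D=0$. A pause multiplies $D$ by at most $\exp(L_F)$.

At the start of an inner burst, the actual and ideal commands differ by at most the distance between the states. Indeed, they coincide in the first $2J$ runs, and $\Pi_\U$ is nonexpansive. Apply the accuracy bound of the inner burst conditionally on $R_1,\dots,R_J$ and all earlier gains. The expected distance after the run is then at most
\[
2D+\eta(2D+2C_2S)\leq4D+2C_2\eta S .
\]
After the $J$ pauses and $2J+1$ runs, the expected distance is thus at most $C_3\eta S$, with $C_3$ independent of $\eta,f,z,s$. Choosing $\eta$ with $C_3\eta\leq\varepsilon/2$ and $(2J+1)\eta\leq\varepsilon/2$ proves the claim.
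\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Every $e\in\K^\perp\otimes\R^n$ can be written as $\sum_jv_j\otimes g_j$, where $v_j\in\K^\perp$ and the $g_j$ form an orthonormal eigenbasis of $\Gamma$. If $\|e\|=1$, this expansion and~\eqref{new} give $2e^\top Me\leq-\beta_*<-\beta$. Hence the compact set
\[
\Omega=\{e\in\R^{Nn}:\ \|e\|=1,\ 2e^\top Me\geq-\beta\}
\]
does not meet $\K^\perp\otimes\R^n$. It is nonempty, as it contains $\mathbf 1\otimes g_1/\sqrt N$. Therefore
\[
\chi:=\max_{e\in\Omega}\|(I-\Pi_\K)e\|<1 .
\]
Choose $\alpha>1$ and $\varepsilon>0$ such that
\[
q:=\sqrt\alpha\,\exp(\beta\varepsilon/2)\,(\chi+2\varepsilon)<1,
\]
and use the burst given by Lemma~\ref{lem2} for this $\varepsilon$.

If $V(s_{k-1})=0$, then $e$ stays at zero and no further event occurs. Otherwise, \eqref{Vdot} gives $\dot V\leq2\|M\|V$ before the next event, and so
\[
t_k-s_{k-1}\geq\frac{\ln\alpha}{\beta+2\|M\|}.
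\]
Let $h$ be the least of this number and the gaps between the offsets of the burst. This proves (i), and it shows that the solution is defined for all $t\geq t_0$.

Suppose $t_k<\infty$. Then $V$ does not exceed the threshold in~\eqref{trigger} on $[s_{k-1},t_k]$ and equals it at $t_k$. Thus $V(t_k)>0$, and the left derivative satisfies $\dot V(t_k)\geq-\beta V(t_k)$. By~\eqref{Vdot}, $e(t_k)/\|e(t_k)\|\in\Omega$. Lemma~\ref{lem2} with $\xi=-\Pi_\K e(t_k)$ now gives
\begin{equation}\label{contract}
\E\big[\|e(s_k)\|\ \big|\ \text{gains of the first $k-1$ bursts}\big]\leq(\chi+2\varepsilon)\|e(t_k)\| .
\end{equation}
Put $Z(t)=\exp(\beta(t-t_0)/2)\|e(t)\|$ and $Z_0=\|e(t_0)\|$. Let $Z_k=Z(s_k)$ if the $k$th event occurs, and $Z_k=0$ otherwise. From $s_{k-1}$ up to the next event, or forever if there is none, we have $Z(t)\leq\sqrt\alpha Z_{k-1}$. Hence~\eqref{contract} and $T\leq\varepsilon$ imply $\E Z_k\leq q\,\E Z_{k-1}$. During the $k$th burst, \eqref{peak} gives
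\[
Z(t)\leq C_4Z_{k-1},\qquad C_4=2C_0\sqrt\alpha\exp(\beta\varepsilon/2).
\]
It follows that
\[
\E\sup_{t\geq t_0}Z(t)\leq C_4\sum_{k\geq0}\E Z_k\leq\frac{C_4}{1-q}\|e(t_0)\| .
\]
This is~\eqref{decay}. In particular $\sup Z$ is finite with probability one, which proves (ii).

If $f$ is known, then at time $t_k$ the state $e(s_k)$ is a known function of the gains. By~\eqref{contract}, some value of the gains gives $\|e(s_k)\|\leq(\chi+2\varepsilon)\|e(t_k)\|$. Selecting such a value at each event gives $Z_k\leq qZ_{k-1}$, and (iii) follows as above.

For the converse, take a unit vector $v\in\K^\perp$ with $Av=-\lambda_*v$ and a unit vector $g$ with $\Gamma g=\lambda_{\min}(\Gamma)g$. Since $v$ vanishes at the pinned nodes, no input affects $\zeta=(v\otimes g)^\top e$. For $f(t,x)=\gamma\Gamma x$ we have $F(t,e)=Me$, so $\dot\zeta=-\beta_*\zeta/2$. The lower bound follows from $\|e\|\geq|\zeta|$ whenever $\zeta(t_0)\neq0$. This $f$ satisfies both assumptions if $L\geq\gamma\|\Gamma\|$, and $\beta_*\leq0$ if~\eqref{new} fails.
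\end{proof}

\begin{remark}
Besides weakening~\eqref{old}, Theorem~\ref{thm1} differs from \cite[Theorem~1]{Z} and \cite[Theorem~1]{ASZ} in that no design parameter depends on the initial state, and the error bound is linear in $\|e(t_0)\|$. The weaker condition has a price. The controller needs the errors of all nodes. The bursts are nested, and $J$ grows exponentially with $H$ at each level, so $C$ may be extremely large and $h$ extremely small. The theorem locates the threshold, and we make no claim that its constants are practical. It also does not treat the actuation delays of \cite{ASZ}.
\end{remark}

Condition~\eqref{new} has a direct consequence for the choice of pinned nodes.

\begin{corollary}\label{cor1}
Suppose that Assumption~\ref{A2} holds and $\K=\R^N$. Then (i)--(iii) of Theorem~\ref{thm1} can be achieved for every $c>0$ and every $\beta>0$. For any connected undirected graph and any single pinned node, $\K=\R^N$ holds for Lebesgue-almost all positive edge weights.
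\end{corollary}

\begin{proof}
Assumption~\ref{A1} holds with $\gamma=L/\lambda_{\min}(\Gamma)$, and $\lambda_*=\beta_*=\infty$. This gives the first statement. The second is a known structural controllability property \cite{ZL}, and we include a short proof.

The determinant of $[b_1,Ab_1,\dots,A^{N-1}b_1]$ is a polynomial in the edge weights, so it suffices to show that it is not identically zero. Give weight zero to the edges outside a spanning tree. Grow the tree from node~1 by attaching one leaf at a time, keeping the following property: all Laplacian eigenvalues are simple, and no eigenvector vanishes at node~1. The property holds for one node.

Attach a leaf with a small weight $\mu>0$. The old nonzero eigenvalues perturb to simple eigenvalues whose eigenvectors are still nonzero at node~1. The other two eigenvalues are $0$, with eigenvector $\mathbf 1$, and a small positive one. As $\mu\to0$, every limit of unit eigenvectors for the latter is constant on the old tree and orthogonal to $\mathbf 1$, and so it is nonzero at node~1. The property therefore persists for small $\mu$. For the full tree it gives $\K^\perp=\{0\}$.
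\end{proof}

Without a global Lipschitz bound, condition~\eqref{new} still gives a local result. The Lipschitz hypothesis below is automatic if $f$ is autonomous and $z$ is bounded.

\begin{corollary}\label{cor2}
Suppose that Assumption~\ref{A1} and~\eqref{new} hold, and that the inequality in Assumption~\ref{A2} holds for all $x,y$ within a fixed distance $\delta>0$ of $z(t)$. Then part (iii) of Theorem~\ref{thm1} holds whenever $C\|e(t_0)\|\leq\delta$.
\end{corollary}

\begin{proof}
The proofs of Lemma~\ref{lem2} and Theorem~\ref{thm1} use only that $\phi$ is continuous, is $L$-Lipschitz in $y$, vanishes at $y=0$, and satisfies $y^\top\phi(t,y)\leq\gamma y^\top\Gamma y$. Let $\pi$ be the radial projection onto the ball of radius $\delta$. It is nonexpansive, and $\pi(y)=\rho y$ with $0<\rho\leq1$. Hence $y^\top\phi(t,\pi(y))\leq\rho\gamma y^\top\Gamma y$, and $\phi(t,\pi(y))$ has all four properties globally. For the system with this modified function, (iii) gives $\|e(t)\|\leq\delta$ for all $t$. Its solution therefore solves the original system.
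\end{proof}

We now return to global synchronization under Assumption~\ref{A1} alone, with a separate trigger at each pinned node and one impulse per event. Let the network be undirected, let $l<N$, and let $B$ be the lower left $(N-l)\times l$ block of $A$. For a constant $\kappa\geq0$, define
\[
\sigma_i=e_i+\kappa\sum_{j>l}a_{ij}e_j\quad(i\leq l),\qquad \Lambda_\kappa=\gamma I+c\bar A-c\kappa BB^\top .
\]
The signal $\sigma_i$ involves only node $i$ and its unpinned neighbors. Node $i$ applies the impulse
\begin{equation}\label{local}
e_i(t^+)=e_i(t)-d_i\sigma_i(t)\quad\text{whenever}\quad\|\sigma_i(t)\|^2\geq\alpha_i\exp(-\beta_i(t-t_0)).
\end{equation}
For $\kappa=0$, this is the algorithm of \cite{Z}, and $\Lambda_0<0$ is condition~\eqref{old}.

\begin{theorem}\label{thm2}
Let the network be undirected with $l<N$, and suppose that Assumption~\ref{A1} holds.
\begin{enumerate}
\item[(i)] Let $\Lambda_\kappa<0$, and let $\alpha_i>\|\sigma_i(t_0)\|^2$, $\beta_i>0$, and $0<d_i\leq1$ for $i\leq l$. Then~\eqref{local} synchronizes the network exponentially, and each bounded time interval contains finitely many impulses.
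\item[(ii)] There is $\kappa\geq0$ with $\Lambda_\kappa<0$ if and only if $\gamma<c\lambda_1$.
\item[(iii)] We have $\lambda_1>\lambda_0$ whenever $\lambda_*>\lambda_0$. Both inequalities hold if the network and its subgraph of unpinned nodes are connected.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We adapt the Lyapunov argument of \cite{Z}. Let $\hat e$, $\bar e$, and $\sigma$ stack the pinned errors, the unpinned errors, and the $\sigma_i$, respectively. Then
\begin{equation}\label{ehat}
\hat e=\sigma-\kappa(B^\top\otimes I)\bar e .
\end{equation}
Let $[t_0,t^*)$ be the maximal interval on which the solution exists and the impulse times do not accumulate. An impulse at node $i$ multiplies $\sigma_i$ by $1-d_i$ and leaves $\bar e$ and the other $\sigma_j$ unchanged. On this interval, therefore,
\[
\|\sigma_i(t)\|\leq\rho_i(t):=\sqrt{\alpha_i}\exp(-\beta_i(t-t_0)/2).
\]
Put $W=\|\bar e\|^2$ and $\mu=\lambda_{\min}(-\Lambda_\kappa\otimes\Gamma)>0$. Between impulses, Assumption~\ref{A1}, \eqref{ehat}, and Young's inequality give
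\begin{align*}
\dot W&\leq2\bar e^\top(\Lambda_0\otimes\Gamma)\bar e+2c\,\bar e^\top(B\otimes\Gamma)\hat e\\
&=2\bar e^\top(\Lambda_\kappa\otimes\Gamma)\bar e+2c\,\bar e^\top(B\otimes\Gamma)\sigma
\ \leq\ -\mu W+\frac{c^2\|B\|^2\|\Gamma\|^2}{\mu}\sum_{i\leq l}\rho_i^2 .
\end{align*}
As $W$ is continuous, it is bounded by a decaying exponential on $[t_0,t^*)$. By~\eqref{ehat}, so is $\|e\|$.

Suppose $t^*<\infty$. Then $e$ and $z$ are bounded on $[t_0,t^*)$, so $\|\dot\sigma_i\|\leq Q$ between impulses for some constant $Q$. Just after an impulse at node $i$, the gap $\rho_i-\|\sigma_i\|$ is at least $d_i\rho_i(t^*)$, and it closes at a rate of at most $Q+\beta_i\sqrt{\alpha_i}/2$. Only finitely many impulses can thus occur before $t^*$. The bounded solution then extends beyond $t^*$, a contradiction.

(ii) This is an instance of Finsler's lemma. Since $\K_1^\perp=\{(0,v):B^\top v=0\}$, the condition $\gamma<c\lambda_1$ says that $\Lambda_0$ is negative definite on $\ker B^\top$. This clearly follows from $\Lambda_\kappa<0$. Conversely, suppose that for each integer $k\geq1$ there is a unit vector $v_k$ with $v_k^\top\Lambda_0v_k\geq ck\|B^\top v_k\|^2$. A limit point $v$ is a unit vector with $B^\top v=0$ and $v^\top\Lambda_0v\geq0$, so $\gamma\geq c\lambda_1$.

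(iii) Suppose $\lambda_1=\lambda_0$. Then some unit vector $v\in\ker B^\top$ minimizes $-v^\top\bar Av$ over the whole unit sphere, so $\bar Av=-\lambda_0v$. The vector $(0,v)$ is then an eigenvector of $A$ that vanishes at the pinned nodes. Hence $\lambda_*=\lambda_0$. If the unpinned subgraph is connected, the Perron--Frobenius theorem shows that all entries of $v$ have the same strict sign. If the network is also connected, then $B$ is nonnegative and nonzero. This gives $B^\top v\neq0$, a contradiction.
\end{proof}

\begin{remark}
If $\lambda_*=\lambda_0$, the converse in Theorem~\ref{thm1} shows that no controller can relax~\eqref{old} for all $f$ satisfying Assumption~\ref{A1}. Thus the node-wise rule~\eqref{local} improves on~\eqref{old} for every undirected network and pinned set for which an improvement is possible.
\end{remark}

\section{An Example}\label{Sec4}

Take $N=3$, $l=n=1$, $\Gamma=1$, $z=0$, and
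\[
A=\begin{bmatrix}-3&1&2\\1&-1&0\\2&0&-2\end{bmatrix},\qquad f(t,x)=\min\{x,2x\}.
\]
Then $\gamma=L=2$ and $\lambda_0=1$. The space $\K_1^\perp$ is spanned by $(0,2,-1)^\top$, which is not an eigenvector of $A$. Hence $\lambda_1=6/5$ and $\lambda_*=\infty$. Condition~\eqref{old} requires $c>2$, Theorem~\ref{thm2} requires $c>5/3$, and Theorem~\ref{thm1} applies for every $c>0$.

Let $c=1.8$. The rule~\eqref{local} with $\kappa=0$ keeps $|e_1|\leq\sqrt{\alpha_1}$, while $\dot e_2=0.2e_2+1.8e_1$ for $e_2<0$. So $e_2$ diverges if $e_2(t_0)<-9\sqrt{\alpha_1}$. With $\kappa=1$, we have
\[
\Lambda_1=\begin{bmatrix}-1.6&-3.6\\-3.6&-8.8\end{bmatrix}<0,
\]
since the trace is negative and the determinant is $1.12$. Theorem~\ref{thm2} then gives synchronization.

Now let $c=1$. The point $e=(0,2,-1)^\top$ is an equilibrium of the uncontrolled network at which the pinned error is zero. Every controller that stays idle as long as the pinned error vanishes fails from this state. Some further information, or active probing, is therefore needed to reach the threshold~\eqref{new} in general. The controller of Theorem~\ref{thm1} synchronizes this network at any prescribed rate.

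Table~\ref{tab} lists the three numbers for some larger graphs. On the complete graph and the star, Theorem~\ref{thm2} already attains the optimal threshold, and it lowers the required coupling strength by a factor of order $N$. On the path, \eqref{old} requires $c$ of order $\gamma N^2$, whereas every $c>0$ suffices for Lipschitz nodes.

\begin{table}[!t]
\caption{Graphs with unit weights, $N\geq4$ nodes, and one pinned node}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
Graph and pinned node & $\lambda_0$ & $\lambda_1$ & $\lambda_*$\\ \hline
Complete graph, any node & $1$ & $N$ & $N$\\ \hline
Star, a leaf & $\frac12\big(N-\sqrt{N^2-4}\big)$ & $1$ & $1$\\ \hline
Path, an end node & $4\sin^2\frac{\pi}{4N-2}$ & $4\sin^2\frac{\pi}{4N-6}$ & $\infty$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{Sec5}

For undirected networks of identical globally Lipschitz nodes, the worst-case coupling threshold for pinning synchronization is set by the smallest uncontrollable Laplacian eigenvalue. Event-triggered bursts based on the full error achieve synchronization at every coupling strength above this threshold, with a uniform positive time between impulses. Under the one-sided condition alone, node-wise triggers with neighbor information improve the grounded Laplacian condition whenever it can be improved. We have not determined whether~\eqref{new} suffices for global synchronization without the Lipschitz assumption. Other open questions are the least overshoot needed at weak coupling and the effect of delays and measurement noise on the bursts.

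\end{document}
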